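# Joint Caching and Routing under Link Capacities: How Catalog Size and Popularity Govern Approximability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the general case of joint caching and routing left open by Xie et al.: a directed network of arbitrary topology in which both caches and links are limited. The objective is the routing cost saved over a default routing that leaves a fraction $\delta>0$ of each link free. For integral caching with fractional routing, we give two deterministic algorithms that violate no capacity. One has ratio $O(\sqrt{|C|}/\delta)$ for a catalog $C$, whatever the size of the network. The other has ratio $O(\log h/(\delta\log\log h))$ when paths have at most $h$ links. Conversely, for large $|C|$ and $h$ and $\delta\ge1/h$, the problem is NP-hard to approximate within $\Omega(\min\{|C|^{1/4-\epsilon},\log h/\log\log h\}/\delta)$. Suppose further that all users share one popularity profile, all items share their servers and default costs, and $\delta=1$. Unless P = NP, the best ratio is then $\kappa^{\Theta(1)}$ up to a constant factor, where $\kappa$ is an explicit count of the scales in the profile. In particular, Zipf popularity with exponent $\alpha>0$ admits a constant ratio exactly when $\alpha>1$. The results extend to single-path routing when individual requests are small.**

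***Index Terms*—cache network, joint caching and routing, link capacity, hardness of approximation, Zipf popularity.**

## I. Introduction

A cache helps only if the network can carry its content to the users. With unlimited links, each request goes to the nearest copy, the cost saving is submodular, and a $1-1/e$ fraction of the optimum is attainable in any topology [1], [2]. With limited links, the items compete for bandwidth and submodularity is lost.

Xie, Thakkar, He, McDaniel, and Burke [1] formulated this general case. They proved guarantees for two special cases, in which either routing or caching is trivial, and gave a heuristic for the rest. They traced the difficulty to multi-source unsplittable flow.

We show that the general case admits guarantees, including ones that do not depend on the network at all. We also show that it admits no constant ratio unless P = NP. This holds even with splittable flows, where routing is a linear program (LP). The obstacle is deciding which items should receive the bandwidth of each link, and its severity depends on the size and popularity profile of the catalog.

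### A. Related Work

**Caching with link capacities:** Liu et al. [3] analyze randomized rounding for maximizing served requests, without routing costs. Li et al. [4] include costs and give a primal-dual heuristic with a guarantee on its primal steps. Kamran et al. [5] fix the routes. Constant ratios are known when bandwidth limits apply only at the caches [6], and for metric data placement without link capacities [7], [8]. Simultaneous source location [9] treats a single item. We know of no earlier guarantee for the general case of [1] that respects all capacities, and of no superconstant lower bound for its cost saving under fractional routing.

**Other related work:** The ratio $\log n/\log\log n$ is familiar from congestion minimization [10], [11], where it is caused by single-path routing. Our lower bounds start from the projection games of Minzer and Zheng [12] and use a grid in the spirit of [13]. Our algorithms use flows over time [14], the submodularity of flows in their set of sources [15], [16], and the greedy algorithm [17]. They also borrow pipage rounding [18] of a pessimistic estimator [19] and the rule of dividing a rate by the largest load it meets [20].

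### B. Summary of Contributions

The following statements concern cost saving under integral caching and fractional routing in directed networks.

1) We give an $O(\sqrt{|C|}/\delta)$-approximation for arbitrary topology, costs, and capacities. We prove that a polynomial dependence on $|C|$ is necessary.

2) We give an $O(\log h/(\delta\log\log h))$-approximation. It is optimal up to a constant factor for $\delta\ge1/h$, even with only $(\ln h)^5$ items. For $\delta=0$, no finite ratio is possible.

3) For homogeneous instances (Definition 2) with $\delta=1$, we determine the best ratio up to a polynomial for *every* popularity profile. The upper bound comes from a placement that ignores the network. For Zipf profiles, this gives a transition at exponent one.

The negative statements assume P ≠ NP.

**Roadmap.** Section II states the problem. Section III gives the lower bounds and Section IV the algorithms. Section V applies both to Zipf popularity, and Section VI concludes. *Proofs are in the Appendix.*

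## II. Problem Formulation

### A. Network Model

The network is a directed graph $G=(V,E)$ in which every simple path has at most $h$ links. Link $e$ has cost $w_e\ge0$ and capacity $c_e\in(0,\infty]$. Node $v$ can cache $c_v\in\{0,\dots,|C|\}$ items from a catalog $C$ of equal-sized items. A request $q=(i,s)\in R$ asks for item $i$ at client $s$ at rate $\lambda_q>0$. All finite data are rational. Let $\lambda_{\max}$ be the largest rate and $c_{\min}$ the smallest link capacity.

### B. Model of Caching and Routing

A *copy* is a pair $j=(v,i)$, with placement variable $x_j$. Some copies are *permanent*: they are held by servers, have $x_j=1$, and take no cache space.

A *route* $p$ consists of a request $q=(i,s)$ and a simple, possibly empty, path from some node $v$ to $s$. It draws on the copy $j(p)=(v,i)$ and has path cost $w(p)$. We call both links and requests *resources*, and set $c_q:=\lambda_q$. We write $e\in p$ if $e$ is a link of $p$ or its request.

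Given rates $f_p\ge0$, the load of resource $e$ is $f(e):=\sum_{p\ni e}f_p$. The restrictions of $f$ to copy $j$ and to item $i$ are $f^j$ and $f^{(i)}$.

### C. Problem: Maximum Cost Saving

Each request $q$ has a *default route*, of cost $W_q$, from a permanent copy. A route $p$ for $q$ has *gain* $g_p:=W_q-w(p)$. The problem of [1], written in terms of saving, is

$$\max_{x,f}\quad g(f):=\sum_p g_pf_p \tag{1a}$$
$$\text{s.t.}\quad f(e)\le c_e\ \ (e\in E),\qquad f(q)=\lambda_q\ \ (q\in R), \tag{1b}$$
$$f^j(q)\le\lambda_qx_j\quad\text{for all } j \text{ and } q, \tag{1c}$$
$$\sum_{i:\,(v,i)\text{ not permanent}}x_{vi}\le c_v\quad(v\in V). \tag{1d}$$

We use the three regimes of [1]:

- FC-FR allows $x_j\in[0,1]$.
- IC-FR requires $x_j\in\{0,1\}$.
- IC-IR also requires a single route per request.

A *$\rho$-approximation* returns a feasible solution with at least $1/\rho$ of the optimal saving.

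**Definition 1.** An instance has *headroom* $\delta\in[0,1]$ if the default routes load every link of finite capacity by at most $(1-\delta)c_e$.

Maximizing the traffic served by caches is a special case with $\delta=1$. Join one server to every client by an unlimited link of cost one, and give all other links cost zero.

**Definition 2.** An instance is *homogeneous* with *profile* $\mu_1\ge\dots\ge\mu_{|C|}>0$ if $\lambda_{(i,s)}=d_s\mu_i$ for some client volumes $d_s$, every server holds the whole catalog, and $W_{(i,s)}$ depends only on $s$.

Let $m_i:=\mu_1+\dots+\mu_i$. Set $i_1:=1$, and let $i_{r+1}$ be the least $i$, if any, with

$$\mu_i\le\mu_{i_r}/2\quad\text{and}\quad m_i\ge2m_{i_r}. \tag{2}$$

The length $\kappa=\kappa(\mu)$ of this sequence is the *scale count* of the profile.

## III. Complexity Analysis

The main difficulty in proving hardness with few items is that paths which share a link can exchange traffic. The following gadget forces conflicts despite such detours. Consider $n\ge2$ colored *lanes* and an integer $\rho\ge1$. Call a nonempty set of at most $\rho$ lanes *rainbow* if their colors are distinct.

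**Lemma III.1.** Let $M=n^{2\rho}$ and $U=M^{n-1}$. There is an acyclic network, called a *junction*, with an entry and an exit for each lane and with paths of at most $2nM+1$ links, such that:

(i) the lanes of any one color can simultaneously send $U/2$ each from entry to exit, on paths of rate one;

(ii) for every rainbow set $T$, some links of total capacity at most $U$ meet all paths from entry $j$ to exit $j$, for all $j\in T$.

Combining junctions with a projection game gives our basic gap.

**Lemma III.2.** Fix an integer $t\ge3$ and a sufficiently large integer $\rho$. There are integers $k\le4\rho^{4+4/(t-2)}$, $n\le2\rho^4$, and $U$, and a polynomial-time reduction from SAT to maximizing the traffic served by caches, with the following properties.

The instance has $k$ items, caches of one slot, and paths of $\exp(O(\rho\ln\rho))$ links. It has $nN$ clients for some $N$. Each client has no outgoing link, requests one item at rate $U$, and is reachable from at most $n$ caches.

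(i) If the formula is satisfiable, the caches can serve at least $0.45\rho UN$ on paths of rate one.

(ii) Otherwise, for every integral placement, some links of total capacity at most $(t+3)UN$ meet every path from a cache to a client that requests the item stored there.

The two theorems below hold for both IC-FR and IC-IR, even if $\lambda_{\max}/c_{\min}$ is below any given positive constant. In each, $\epsilon\in(0,1/4)$ is arbitrary, and the constants $\gamma>0$ and $k_0$ depend only on $\epsilon$.

**Theorem III.3.** Fix integers $k,h\ge k_0$ and a rational $\delta\in[1/h,1]$. On instances with at most $k$ items, paths of at most $h$ links, and headroom $\delta$, it is NP-hard to approximate (1) within

$$\frac{\gamma}{\delta}\min\Big\{k^{1/4-\epsilon},\ \frac{\ln h}{\ln\ln h}\Big\}.$$

For $\delta=0$ and unrestricted $h$, it is NP-hard to decide whether any positive saving is possible.

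**Theorem III.4.** Fix any profile $\mu$ with $\kappa(\mu)\ge k_0$ and any $h\ge k_0$. On homogeneous instances with profile $\mu$, paths of at most $h$ links, and $\delta=1$, it is NP-hard to approximate (1) within

$$\gamma\min\Big\{\kappa(\mu)^{1/4-\epsilon},\ \frac{\ln h}{\ln\ln h}\Big\}.$$

*Remark:* These bounds hold under fractional routing. Better algorithms for unsplittable flow therefore cannot yield a constant ratio for the general case.

## IV. Algorithm Design

Throughout this section $\delta>0$, and all algorithms run in polynomial time.

### A. A Stronger Relaxation

A *partial routing* is a vector $f\ge0$ supported on routes of positive gain, with $f(e)\le c_e$ for every resource $e$.

**Lemma IV.1.** Deleting the routes of nonpositive gain from a solution of (1) gives a partial routing of no smaller value. Conversely, a partial routing $f$ that draws only on the copies of an integral placement gives an IC-FR solution with saving $\delta g(f)$.

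The FC-FR relaxation is too weak for general demands. Take $k$ caches of one slot and $k$ clients that request distinct items at rate $k$, with a unit link from every cache to every client. Fractional caches serve $k^2$, while integral caches serve $k$. We therefore extend (1c) to links:

$$\max\ g(f)\quad\text{s.t.}\quad f\text{ is a partial routing},\quad\text{(1d)},\quad x_j\in[0,1],$$
$$f^j(e)\le c_ex_j\quad\text{for all } j \text{ and all resources with } c_e<\infty. \tag{3}$$

By Lemma IV.1, the optimum of (3) is at least that of IC-FR. We solve (3) with one link-level flow per copy, decompose the flows into paths, and discard cycles and routes of nonpositive gain. Copies with $x_j=0$ carry no flow and are omitted from the formulas below.

### B. Approximation Independent of the Network

*1) One Item:* Suppose item $i$ is given private capacities $u_e$ on all resources. Let $\varphi_i(S)$ be the largest value of a partial routing of item $i$ from the nodes $S$ within these capacities. It is computable by a minimum-cost flow.

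**Lemma IV.2.** The function $\varphi_i$ is monotone and submodular. Moreover, let $f^v$ be a partial routing of item $i$ from node $v$, and let $y_v\ge0$. If each $f^v$ respects $u$, and $\sum_vy_vf^v$ also respects $u$, then for every $S$,

$$\sum_vy_v\,g(f^v)\le2\varphi_i(S)+2\sum_vy_v\big(\varphi_i(S\cup\{v\})-\varphi_i(S)\big). \tag{4}$$

*2) Proposed Algorithm:* Giving every item a $1/|C|$ share of each link restores submodularity, but loses a factor $|C|$. We instead keep about $\sqrt{|C|}$ items and use the freed cache space to replicate them more widely. Each copy then needs only a small share of any link.

**Algorithm 1: Link Slicing**

1. Solve (3) for $(x,f)$.
2. Let $\beta$ be the least prime with $\beta^2\ge|C|$. Identify the items with distinct points of the affine plane $\mathbb F_\beta^2$.
3. For each line of the plane, with item set $J$:
   - give each $i\in J$ the capacities $u^i_e:=\frac12\big(f^{(i)}(e)+c_e/\beta\big)$;
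   - starting from the permanent copies, repeatedly add the copy that most increases $\sum_{i\in J}\varphi_i(S_i)$, where $S_i$ is the set of nodes holding $i$, until every cache is full or holds all of $J$.
4. Take the best of these placements and its flows, and apply Lemma IV.1.

**Theorem IV.3.** Algorithm 1 is a deterministic $(32\sqrt{|C|}/\delta)$-approximation for IC-FR.

### C. Approximation Independent of the Catalog

Let $(x,f)$ solve (3). Put $a_{je}:=f^j(e)/(c_ex_j)\in[0,1]$, with $a_{je}=0$ if $c_e=\infty$. Let $\tau\ge3$ be the least integer with $\tau\ln\tau-\tau\ge\ln(h+1)$. Here $h$ may be replaced by the largest hop count in the support of $f$. For a fractional placement $X$, define

$$Y_p(X):=1+\tau+\tau^{-\tau}\sum_{e\in p}\ \prod_{j\ne j(p)}\big(1+(\tau-1)a_{je}X_j\big),$$

$$\Phi(X):=\sum_pg_pf_p\,\frac{X_{j(p)}}{x_{j(p)}}\Big(\frac2{\tau+2}-\frac{Y_p(X)}{(\tau+2)^2}\Big). \tag{5}$$

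On integral placements, $\Phi$ is a submodular lower bound on the value of the best partial routing.

**Algorithm 2: Rounding the Lower Bound**

1. Set $X:=x$.
2. While some cache has two fractional entries, shift mass between them until one is integral. Choose the direction with the larger resulting $\Phi$.
3. Round each remaining fractional entry to the value with the larger $\Phi$.
4. Return $X$ with its optimal fractional routing.

**Theorem IV.4.** Algorithm 2 is a deterministic $((\tau+2)/\delta)$-approximation for IC-FR, where $\tau=(1+o(1))\ln h/\ln\ln h$.

### D. Approximation under Common Popularity

**Algorithm 3: Placement from Popularity Alone**

1. Draw one $r\in\{1,\dots,\kappa\}$ uniformly, and let $A_r:=\{i:\mu_i>\mu_{i_r}/2\}$.
2. Fill every cache slot independently with an item of $A_r$, drawn with probability proportional to $\mu_i$.
3. Return this placement with its optimal fractional routing.

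**Theorem IV.5.** On homogeneous instances, the expected saving of Algorithm 3 is at least $\delta/(4\kappa)$ times the optimal FC-FR saving. The same bound can be achieved deterministically by using knowledge of the network.

*Remark:* On homogeneous instances, fractional (coded) caching thus improves on integral caching by a factor of at most $4\kappa/\delta$. For general demands, the example in Section IV-A shows that the factor can be $|C|$.

### E. Integral Routing

We use the regime $\lambda_{\max}\ll c_{\min}$ considered in [1].

**Theorem IV.6.** With a further loss of a factor $4$, and still with no capacity violation, the following guarantees hold deterministically for IC-IR:

(i) that of Theorem IV.3, if $\lambda_{\max}\le\delta c_{\min}/(4\sqrt{|C|})$;

(ii) those of Theorems IV.3–IV.5, if $\lambda_{\max}\le\delta c_{\min}/(6\ln4h)$.

## V. Performance under Zipf Popularity

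Call a profile *Zipf with exponent $\alpha$* if each $\mu_i$ is within a factor two of $i^{-\alpha}$.

**Corollary V.1.** Fix $\alpha\ge0$ and assume P ≠ NP. For IC-FR on homogeneous Zipf instances with $\delta=1$, the best polynomial-time ratios are as follows, as $|C|$ or $h$ grows.

| Exponent | $\kappa$ | Given $\lvert C\rvert$, any topology | Given $h$, any catalog size |
|---|---|---|---|
| $\alpha>1$ or $\alpha=0$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $\alpha=1$ | $\Theta(\log\log\lvert C\rvert)$ | $(\log\log\lvert C\rvert)^{\Theta(1)}$ | $\Theta(\log h/\log\log h)$ |
| $0<\alpha<1$ | $\Theta(\log\lvert C\rvert)$ | $(\log\lvert C\rvert)^{\Theta(1)}$ | $\Theta(\log h/\log\log h)$ |

The synthetic experiments of [1] use $\alpha=1.2$, which lies on the tractable side of this transition.

## VI. Conclusion

Given positive headroom, the cost saving of joint caching and routing can be approximated in every directed network without violating any capacity. The dependence on path length and headroom is tight for $\delta\ge1/h$. The dependence on the catalog and its popularity is determined only up to a polynomial: the exponent lies in $[1/4,1/2]$ for $|C|$ and in $[1/4,1]$ for $\kappa$. We leave these exponents open. Our lower bounds use directed links, and our guarantees for integral routing require small requests.

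## References

[1] T. Xie, S. Thakkar, T. He, P. McDaniel, and Q. Burke, "Joint caching and routing in cache networks with arbitrary topology," *ICDCS*, 2022; *IEEE Trans. Parallel Distrib. Syst.*, vol. 34, no. 8, 2023.

[2] S. Ioannidis and E. Yeh, "Jointly optimal routing and caching for arbitrary network topologies," *IEEE J. Sel. Areas Commun.*, 2018.

[3] B. Liu, K. Poularakis, L. Tassiulas, and T. Jiang, "Joint caching and routing in congestible networks of arbitrary topology," *IEEE Internet Things J.*, 2019.

[4] Y. Li, Y. Zhang, S. Ioannidis, and J. Crowcroft, "Jointly optimal routing and caching with bounded link capacities," *ICC*, 2023; arXiv:2302.02508.

[5] K. Kamran, A. Moharrer, S. Ioannidis, and E. Yeh, "Rate allocation and content placement in cache networks," *INFOCOM*, 2021.

[6] L. Fleischer, M. Goemans, V. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, 2011.

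[7] I. Baev, R. Rajaraman, and C. Swamy, "Approximation algorithms for data placement problems," *SIAM J. Comput.*, 2008.

[8] S. R. Etesami, "An improved $(1+2e)$-approximation algorithm for metric data placement," arXiv:2611.13224, 2026.

[9] K. Andreev, C. Garrod, B. Maggs, and A. Meyerson, "Simultaneous source location," *APPROX*, 2004.

[10] P. Raghavan and C. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, 1987.

[11] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar, "Hardness of routing with congestion in directed graphs," *STOC*, 2007.

[12] D. Minzer and K. Z. Zheng, "Near optimal alphabet-soundness tradeoff PCPs," *STOC*, 2024.

[13] M. Saks, A. Samorodnitsky, and L. Zosin, "A lower bound on the integrality gap for minimum multicut in directed networks," *Combinatorica*, 2004.

[14] L. R. Ford and D. R. Fulkerson, "Constructing maximal dynamic flows from static flows," *Oper. Res.*, 1958.

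[15] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Program.*, 1974.

[16] B. Hoppe and É. Tardos, "The quickest transshipment problem," *Math. Oper. Res.*, 2000.

[17] M. Fisher, G. Nemhauser, and L. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Math. Program. Study*, 1978.

[18] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, 2004.

[19] N. Harvey and N. Olver, "Pipage rounding, pessimistic estimators and matrix concentration," *SODA*, 2014.

[20] S. Bruggmann and R. Zenklusen, "An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint," arXiv:1905.08658.

[21] J. Håstad, "Some optimal inapproximability results," *J. ACM*, 2001.

[22] M. Skutella, "Approximating the single source unsplittable min-cost flow problem," *Math. Program.*, 2002.

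## Appendix: Supporting Proofs

In the constructions, links have cost zero and unlimited capacity unless stated otherwise.

### A. Proof of Lemma III.1

Start with the grid $\{0,\dots,M-1\}^n$. Entry $j$ has a link to every point $y$ with $y_j=0$. The *step in direction $j$* from $y$ increases $y_j$ by one, or leads to exit $j$ if $y_j=M-1$.

A rainbow set $T$ *marks* $y$ if $\sum_{j\in T}y_j\equiv0\pmod M$. The steps from $y$ are realized as follows.

- If $y$ is unmarked, each step is a link.
- If exactly one set $T$ marks $y$, add a node $y^*$ and a link $(y,y^*)$ of capacity one. Steps in directions of $T$ leave from $y^*$, and the others leave from $y$.
- If several sets mark $y$, it has no outgoing link.

A path makes at most $nM$ steps, which gives the length bound.

(i) There are at most $n^\rho$ rainbow sets. Two distinct ones jointly mark exactly $M^{n-2}$ points, since both are nonempty and one contains a lane that the other lacks. Hence at most $\frac12n^{2\rho}M^{n-2}=U/2$ points have several marks.

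Each lane has $U$ disjoint straight lines from entry to exit, so at least $U/2$ of them survive. Send one unit on each surviving line of each lane of the chosen color. A rainbow set contains at most one of these lanes, so every unit link carries at most one unit.

(ii) Take the unit links at the points marked only by $T$. There are at most $U$ of them. A path from entry $j$ to exit $j$, with $j\in T$, makes at least $M$ steps in directions of $T$. At the starting points of these steps, the sums $\sum_{j'\in T}y_{j'}$ are consecutive integers. One of these points is therefore marked by $T$. It has no other mark because the path leaves it, so the step uses its unit link. □

### B. Proof of Lemma III.2

A *projection game* is a bipartite multigraph in which each edge $\xi=(v,u)$ carries a map $\pi_\xi:[\sigma]\to[\sigma]$. A labeling satisfies $\xi$ if $\pi_\xi$ sends the label of $v$ to that of $u$. The *value* is the largest fraction of edges that a labeling satisfies.

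Minzer and Zheng [12] prove the following. For all $\epsilon',\zeta>0$ and every sufficiently large power of two $\sigma$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\sigma^{-(1-\epsilon')}$.

Replicating edges and right vertices makes the game unweighted and right-regular, and changes its value by an arbitrarily small constant. We may thus assume this form, with value at least $0.9$ or at most $\eta:=\sigma^{-(1-1/t)}$.

Let $\sigma$ be the least power of two with $\sigma\ge\rho^{t/(t-2)}$, and let $n:=\rho\sigma$. Then

$$\rho\,\eta^{1-1/t}\le\rho\,\sigma^{-(1-2/t)}\le1. \tag{6}$$

*Construction.* The items are the triples $(j,z,a)\in[n]\times[\rho]\times[\sigma]$, so $k=\rho^2\sigma^2$. There is a cache $(v,j,z)$ of one slot for each left vertex $v$, each $j\in[n]$, and each $z\in[\rho]$.

A *test* consists of a right vertex $u$ and, for every lane $j\in[n]$, an edge $\xi_j=(v_j,u)$, a tag $z_j\in[\rho]$, and a label $a_j\in[\sigma]$. The number $N$ of tests is polynomial. In a uniformly random test, all these choices are independent and uniform given $u$.

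For each test, build a separate junction in which lane $j$ has color $\pi_{\xi_j}(a_j)$. Link cache $(v_j,j,z_j)$ to entry $j$. From exit $j$, add an *exit link* of capacity $U$ to a new node, and link that node to a new client. This client requests item $(j,z_j,a_j)$ at rate $U$.

The stated size bounds follow from Lemma III.1. Caches have no incoming links, and every finite-capacity link is the only link entering its head.

Call a lane *active* if its own cache stores the item of its client. Call it *leaky* if the cache of another lane in the same test stores that item.

*Proof of (i).* Take a labeling $\ell$ of value at least $0.9$, and store $(j,z,\ell(v))$ in cache $(v,j,z)$. In a test, the lanes with $a_j=\ell(v_j)$ and $\xi_j$ satisfied are active and have color $\ell(u)$. Their expected number is at least $0.9n/\sigma=0.9\rho$. Lemma III.1(i) serves $U/2$ on each.

*Proof of (ii).* Fix a placement and draw a random test. The cache of lane $j$ stores at most one item $(j',z,a)$. It makes a lane leaky only if $j'\ne j$ and $(z_{j'},a_{j'})=(z,a)$, which has probability at most $1/(\rho\sigma)$. So the expected number of leaky lanes is at most one. Likewise, the expected number of active lanes is at most $n/\sigma=\rho$, even given $u$.

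Let $\Delta$ be the largest number of active lanes of one color. Let $\nu_b(u)$ be the expected number of active lanes of color $b$ given $u$, and let $\nu(u):=\max_b\nu_b(u)$.

For each $(j,z)$, define a partial left labeling by giving $v$ the label $a$ if cache $(v,j,z)$ stores $(j,z,a)$. Label each $u$ by a color that maximizes $\nu_b(u)$. Each resulting labeling satisfies at most an $\eta$ fraction of the edges. Averaging over $z$ and summing over $j$ gives

$$\mathbb E\,\nu(u)\le(n/\sigma)\eta=\rho\eta.$$

Let $D$ count the ordered $t$-tuples of distinct active lanes of equal color. Then $\Delta\le t+D^{1/t}$. By independence,

$$\mathbb E[D\mid u]\le\sum_b\nu_b(u)^t\le\rho\,\nu(u)^{t-1}.$$

Two applications of Jensen's inequality and (6) give

$$\mathbb E\Delta\le t+\rho^{1/t}(\rho\eta)^{1-1/t}\le t+1.$$

In each test, cut the exit links of the leaky lanes. Split the active lanes into $\Delta$ sets without repeated colors, and then into pieces of size at most $\rho$. This gives at most $\Delta+(\text{number of active lanes})/\rho$ rainbow sets. Apply Lemma III.1(ii) to each.

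The client of a non-leaky lane $j$ can be served by a cache only if the lane is active, and only through entry $j$. Hence all required paths are cut. The expected capacity removed per test is at most $(1+(t+1)+1)U$. □

### C. Proof of Theorem III.3

From one SAT input, construct both the instance of Lemma III.2 (the *base*) and a 3-CNF formula. By [21], the formula can be made satisfiable in the YES case, while in the NO case every assignment satisfies at most $0.9$ of its clauses.

Let $L:=\lceil10\ln h\rceil$, so that $0.9^L\le\delta$. Take a disjoint replica of the base for each $L$-tuple of clauses. Add three items $0,\top,\bot$, a server $o_0$ holding only $0$, and a server $o_1$ holding only $\top$ and $\bot$. Add one cache of one slot for each variable.

For each finite-capacity link $e$ in each replica, add the following.

- A client $s_e$ requests item $0$ at rate $(1-\delta)c_e$. Its default route goes from $o_0$ to the tail of $e$, across $e$, and on to $s_e$.
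- A private *detour* from $o_0$ to $s_e$ passes through $L$ stages in series, one per clause of the tuple. A stage has three parallel branches, one per literal. Each branch has three links, and the middle one, the *literal link*, has capacity $c_e$.
- Each literal link has its own client, which requests $\top$ for a positive literal and $\bot$ for a negative one, at rate $(1-\delta)c_e$. Its default route goes from $o_1$ to the tail of the literal link, across it, and on to the client. This client also has a direct link from the cache of the variable.

The headroom is $\delta$. All new requests have default cost zero, so the saving is the base traffic served by base caches.

In the YES case, store a satisfying assignment in the variable caches and serve the clients of true literals from them. This frees a branch in every stage. Every $s_e$ can then take its detour, and each replica saves at least $0.45\rho UN$.

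In the NO case, fix a feasible solution and call a variable true if its cache holds $\top$. Consider a replica whose tuple contains a violated clause. In that clause's stage, all three literal clients must use their literal links. So each detour carries at most $3\delta c_e$ to $s_e$, and at most $4\delta c_e$ of link $e$ remains for base traffic. By Lemma III.2(ii), this replica saves at most $4\delta(t+3)UN$.

The other replicas form at most a $\delta$ fraction, and each saves at most $(t+3)UN$. The gap is therefore at least

$$\frac{0.45\rho}{5\delta(t+3)}.$$

Choose $t$ with $1/(4+4/(t-2))>1/4-\epsilon$. Let $\rho=\lfloor\gamma'\min\{k^{1/4-\epsilon},\ln h/\ln\ln h\}\rfloor$ for a small constant $\gamma'$. For large $k$ and $h$, there are at most $k$ items. Paths have at most $\max\{\exp(O(\rho\ln\rho)),3L\}+O(1)\le h$ links.

For $\delta=0$, use a single replica whose tuple lists all clauses. The saving is positive in the YES case and zero otherwise.

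Finally, the request rates come from a fixed finite set of rationals. Spread the demand of each client equally over a constant number of new leaves attached to it. Choose this number so that every positive rate becomes the reciprocal of a large integer. The YES solution then uses one route per request, and the NO bound is unchanged. This proves the claims for IC-IR and for small requests. □

### D. Proof of Theorem III.4

Take the base of Lemma III.2, with items $1,\dots,k$, and let $L:=\lceil\log_2(n(n+2))\rceil$. If $\kappa\ge kL$, every $L$-th term of the sequence (2) gives indices $I_1<\dots<I_k$ with

$$\mu_{I_{a+1}}\le2^{-L}\mu_{I_a},\qquad m_{I_{a+1}}\ge2^Lm_{I_a}.$$

Set $I_0:=0$ and $I_{k+1}:=\infty$, and define

$$B_a:=\sum_{i\le I_a}\lfloor\mu_i/\mu_{I_a}\rfloor\ \ge\ \frac{m_{I_a}}{2\mu_{I_a}}.$$

Take $K:=\prod_aB_a$ replicas of the base. For each $a$, partition them into *$a$-blocks* of size $B_a$. For each base client of item $a$ and each $a$-block, merge its $B_a$ replicas into one client of *type $a$*, with volume $d=U/\mu_{I_a}$ and profile $\mu$.

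One server holds the catalog and has a link of cost one to every client. The instance is homogeneous with $\delta=1$. Merging creates no new paths, since clients have no outgoing links.

In the YES case, assign each item $i\le I_a$ to $\lfloor\mu_i/\mu_{I_a}\rfloor$ replicas of every $a$-block. In each replica, use the base solution with item $a$ replaced by the assigned item. A client of type $a$ receives item $i$ at rate at most $U\lfloor\mu_i/\mu_{I_a}\rfloor\le d\mu_i$. The saving is at least $0.45\rho UNK$.

In the NO case, divide the cache traffic to a client of type $a$ into three parts.

1. Items $i\le I_{a-1}$ have total demand at most $2^{-L}d\,m_{I_a}\le2^{1-L}UB_a$.
2. Items $i\ge I_{a+1}$ have demand at most $2^{-L}U$ each. At most $nB_a$ caches reach the client, so these items contribute at most $2^{-L}nUB_a$.
3. The remaining items lie in the window $I_{a-1}<i<I_{a+1}$.

The values $B_a$, summed over all merged clients, total $nNK$. So the first two parts together contribute at most $2^{-L}(n+2)nUNK\le UNK$.

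The windows of odd $a$ are disjoint. Replacing each stored item by the odd $a$ whose window contains it, if any, gives a base placement in every replica. Lemma III.2(ii) then bounds the third part for odd types by $(t+3)UNK$. The same holds for even types. The gap is at least $0.45\rho/(2t+7)$.

Since $kL=O(\rho^{4+4/(t-2)}\log\rho)$, we may choose $t$ and $\rho$ as in Appendix C, with $\kappa$ in place of the catalog size. The profile is fixed, so $K$ is a constant and the reduction is polynomial. Splitting clients into leaves as in Appendix C preserves homogeneity. □

### E. Proof of Lemma IV.1

The first claim is immediate. For the second, route $\delta f$ and send the rest of each request on its default route. Each finite-capacity link carries at most $\delta c_e+(1-\delta)c_e$. Default routes have gain zero, so the saving is $\delta g(f)$. □

### F. Proof of Lemma IV.2

*Removing the costs.* Scale the costs to integers and let $H:=\max_qW_q$. Add a sink $\omega$. For each request $q=(i,s)$, add a link $(s,\omega)$ of capacity $u_q$ and cost $H-W_q$.

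Form the time-expanded network on the nodes $(v,\theta)$ with $0\le\theta<H$. Each link $e=(v,v')$ gives a link of capacity $u_e$ from $(v,\theta)$ to $(v',\theta+w_e)$ whenever both nodes exist. Merge all nodes $(\omega,\theta)$ into one. This network is used only in the analysis.

A route $p$ can be started at each of the times $0,\dots,g_p-1$. Repeating all routes in this way turns a partial routing $f$ into a flow of value $g(f)$, which loads each image of $e$ by at most $f(e)$.

The Ford–Fulkerson theorem [14] states that some such repeated flow is a maximum flow of the time-expanded network. Hence $\varphi_i(S)$ is the maximum flow from $S\times\{0,\dots,H-1\}$ to $\omega$. A maximum flow value is monotone and submodular in the set of sources [15], which proves the first claim.

*A maximum flow with spare capacity.* Work in the time-expanded network. Among the maximum flows from $S$, choose $\psi$ minimizing the overflow $\sum_e\max\{0,\psi_e-u_e/2\}$.

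Call a walk *light* if it crosses links forward only where $\psi_e<u_e/2$, and backward only where $\psi_e>0$. Let $B$ be the set of nodes with a light walk to $\omega$. Since $\psi$ is maximum, $B$ contains no source.

Links leaving $B$ carry no flow, and links entering $B$ have $\psi_e\ge u_e/2$. Thus the links entering $B$ have total capacity at most $2\varphi_i(S)$.

Every link $e$ whose tail $b$ is in $B$ has $\psi_e\le u_e/2$. Suppose not. In a decomposition of $\psi$, link $e$ lies on a cycle or on a path to $\omega$. In the first case, cancel a small amount of flow on the cycle. In the second, remove a small amount from the part of the path after $b$, and send it along a light walk from $b$. Either change preserves the flow value and reduces the overflow, a contradiction.

*The inequality.* Let $\ell_v$ be the total load that the repeated flow of $f^v$ puts on links entering $B$. Its paths that use none of these links stay inside $B$ and carry at least $g(f^v)-\ell_v$. They can be added to $\psi$ at half their rates. Therefore

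$$g(f^v)\le\ell_v+2\big(\varphi_i(S\cup\{v\})-\varphi_i(S)\big).$$

Multiply by $y_v$ and sum. Since $\sum_vy_vf^v$ respects $u$, we have $\sum_vy_v\ell_v\le2\varphi_i(S)$, and (4) follows. □

### G. Proof of Theorem IV.3

A line has at most $\beta$ items, so $\sum_{i\in J}u^i_e\le c_e$. The flows found for $J$ therefore form a partial routing. Let $\Psi_J$ be its value.

Put $x'_j:=\min\{1,\beta x_j\}$ and $\tilde f^j:=f^j/(2x'_j)$. For $j=(v,i)$, the routing $\tilde f^j$ respects $u^i$. Indeed, its load is at most $f^{(i)}(e)/2$ if $x'_j=1$, and at most $c_e/(2\beta)$ otherwise, by (3).

For a non-permanent copy $j=(v,i)$ with $i\in J$, define

$$Z_j:=\max\Big\{1,\ \frac1{c_v}\sum_{i'\in J:\ (v,i')\text{ not permanent}}x'_{vi'}\Big\}.$$

For a permanent copy, let $Z_j:=1$. Set $y_j:=x'_j/Z_j$. Then $y$ satisfies (1d), and $\sum_vy_{vi}\tilde f^{(v,i)}\le f^{(i)}/2$ respects $u^i$.

Apply (4) to each $i\in J$ and its final greedy set $S_i$. If copy $(v,i)$ is absent from the final placement, then greedy made $c_v$ choices at $v$. By submodularity, the final marginal value of $(v,i)$ is at most the gain of each of those choices. Since $y$ satisfies (1d), the $y$-weighted marginal values total at most $\Psi_J$. Hence

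$$\sum_{i\in J}\sum_v\frac{g(f^{(v,i)})}{2Z_{(v,i)}}\le4\Psi_J. \tag{7}$$

Now draw a uniformly random line. It contains a given item $i$ with probability $1/\beta$. Given this, it contains any other given item with probability $1/(\beta+1)$. Since $x'_{vi}\le1\le c_v$, a non-permanent copy satisfies

$$\mathbb E[Z_{(v,i)}\mid i\in J]\le1+\frac{\beta c_v}{(\beta+1)c_v}\le2.$$

Jensen's inequality and (7) give $\mathbb E\Psi_J\ge g(f)/(16\beta)$. Bertrand's postulate gives $\beta\le2\sqrt{|C|}$, and Lemma IV.1 completes the proof. □

### H. Proof of Theorem IV.4

Let $\rho:=\tau+2$. We have $\sum_ja_{je}x_j\le1$, and a route has at most $h+1$ resources. Thus

$$Y_p(x)\le1+\tau+(h+1)\tau^{-\tau}\exp(\tau-1)\le\rho,$$

and so $\Phi(x)\ge g(f)/\rho$.

The polynomial $\Phi$ is multilinear, and its monomials of degree at least two have nonpositive coefficients. It is therefore convex along any shift of mass between two entries, and step 2 never decreases it. In step 3, it is linear in the entry being rounded, and both choices satisfy (1d) because $c_v$ is an integer. The final placement thus has $\Phi(X)\ge g(f)/\rho$.

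Let $R_e:=\sum_ja_{je}X_j$ and $Z_p:=\max\{1,\max_{e\in p}R_e\}$. Define

$$\hat f_p:=\frac{f_pX_{j(p)}}{x_{j(p)}Z_p}.$$

Then $\hat f(e)\le c_eR_e/\max\{1,R_e\}\le c_e$ on every finite-capacity resource. So $\hat f$ is a partial routing that uses only stored copies.

We have $r\le\tau+\tau^{r-\tau}$ for all real $r$, and $\tau^a\le1+(\tau-1)a$ for $a\in[0,1]$. Apply these with $r=\sum_{j\ne j(p)}a_{je}X_j$. Together with $a_{j(p)e}\le1$, they give $Z_p\le Y_p(X)$.

Since $1/Z\ge2/\rho-Z/\rho^2$ for all $Z>0$, we obtain $g(\hat f)\ge\Phi(X)$. Now apply Lemma IV.1. □

### I. Proof of Theorem IV.5

Let $f$ be the partial routing obtained from an optimal FC-FR solution. Treat each server as a cache with $|C|$ slots; it holds whichever items its slots draw.

Let $C_r:=\{i:i_r\le i<i_{r+1}\}$, where $i_{\kappa+1}:=|C|+1$. The last item of $C_r$ fails one of the conditions in (2). So either $C_r\subseteq A_r$ or $\mu(C_r)<2m_{i_r}$, where $\mu(\cdot)$ denotes total popularity. In both cases, $\mu(C_r)\le2\mu(A_r)$.

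Fix $r$. For a path $P$ from $v$ to $s$, let $b_P$ be the total rate of the items of $C_r$ on $P$ under $f$. By homogeneity, the gain $g_P$ is the same for all items. Each slot of $v$ *offers* its item on $P$ at rate $b_P/(2c_v)$. These offers respect the link capacities, whatever items are drawn.

By (1c) and (1d), the paths from $v$ to $s$ have $\sum_Pb_P\le d_s\mu_{i_r}c_v$. Hence one slot offers $s$ at most $d_s\mu_{i_r}/2$, which is at most $d_s\mu_i$ for every $i\in A_r$. All slots together offer $s$ at most $d_s\mu(C_r)/2\le d_s\mu(A_r)$.

Let $Z_{is}$ be the total offer of item $i$ to $s$, divided by $d_s\mu_i$. Given that a particular slot holds $i$, the two bounds show that $\mathbb EZ_{is}\le2$.

Accept each offer of $i$ to $s$ in the proportion $1/\max\{1,Z_{is}\}$, which is at least $1-Z_{is}/4$. This gives a partial routing of expected value at least

$$\frac14\sum_Pg_Pb_P=\frac14\sum_{i\in C_r}g(f^{(i)}).$$

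Average over $r$ and apply Lemma IV.1.

The lower bound obtained from $1-Z_{is}/4$ is a sum of terms that each involve at most two slots. Choosing the best $r$ and fixing the slots by conditional expectations gives the deterministic version. □

### J. Proof of Theorem IV.6

Let $f$ be the partial routing constructed in the relevant proof. It suffices to move some requests onto single routes, with total load at most $\delta c_e$ on each link and value at least $\delta g(f)/4$. The other requests keep their default routes.

(i) We use a theorem of Skutella [22]. Under nonnegative costs, a single-source flow $\psi$ that meets all demands can be made unsplittable in polynomial time, with no increase in cost and with load at most $2\psi_e+\lambda_{\max}$ on each link.

Algorithm 1 routes at most $\beta\le2\sqrt{|C|}$ items. For each of them, join a virtual source to the nodes holding it, as in [1]. Give each request $q=(i,s)$ a terminal, reached from $s$ at cost zero and from the virtual source at cost $W_q$. The latter link represents the default route.

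Route $\delta f^{(i)}/4$ through the network and the rest on these default links, and apply the theorem. The value is at least $\delta g(f)/4$. Each link carries at most $\delta c_e/2+\beta\lambda_{\max}\le\delta c_e$.

(ii) Let each request $q$ independently pick at most one route, choosing $p$ with probability $\delta f_p/(2\lambda_q)$. Measure loads in units of $\lambda_{\max}$. For a finite-capacity link $e$, put $B_e:=\delta c_e/\lambda_{\max}\ge6\ln4h$. Its expected load is at most $B_e/2$.

A request keeps its pick unless the other picks load some link $e$ of its route by more than $B_e-1$. The kept routes then load each link by at most $B_e$.

Let $\chi_{q'e}$ indicate that the pick of $q'$ uses $e$. The indicator that $q$ fails at $e$ is at most

$$2^{1-B_e}\prod_{q'\ne q}\Big(1+\frac{\lambda_{q'}}{\lambda_{\max}}\chi_{q'e}\Big).$$

This expression is independent of the pick of $q$. Its expectation is at most

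$$2^{1-B_e}\exp(B_e/2)\le2\exp(-B_e/6)\le\frac1{2h}.$$

A union bound over the links of each route gives a lower bound on the value whose expectation is at least $\delta g(f)/4$. Its conditional expectations are sums of explicit products, so the picks can be fixed deterministically. □

### K. Proof of Corollary V.1

By (2),

$$\kappa\le1+\log_2\min\{m_{|C|}/\mu_1,\ \mu_1/\mu_{|C|}\}.$$

This gives all the upper bounds on $\kappa$.

For $0<\alpha<1$, we have $m_i=\Theta(i^{1-\alpha})$, so both conditions in (2) hold once $i$ exceeds a constant multiple of $i_r$. For $\alpha=1$, we have $m_i=\Theta(1+\ln i)$, so they hold once $i$ exceeds a constant power of $2i_r$. These give the lower bounds on $\kappa$.

The remaining columns follow from Theorems III.4, IV.4, and IV.5. □
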